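\documentclass[aps,pre,reprint,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\bm 1}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Random spatial placement can favor cooperation under Birth--death updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under Birth--death updating, weak selection opposes cooperation on every regular network. The small networks known to escape this obstruction have strongly unequal contact weights. We show that placing individuals at random in space is enough. All results concern the donation game with averaged payoffs at weak selection, with mutants introduced uniformly or at birth. Consider the unweighted random geometric graph on a torus of dimension $d\ge2$, with $N$ individuals and mean degree $k$. If $(\log N)^2\ll k\ll N^{1/2}$, then with probability tending to one cooperation is favored above a finite benefit--cost threshold. This threshold is asymptotic to $k^2/\mathfrak a$, where $\mathfrak a>0$ is an explicit integral. If $N/k^2$ has a finite limit, a finite threshold exists when that limit exceeds $1/\mathfrak a$ and none exists when it is smaller. On the periodic nearest-neighbor lattice in $d\ge2$, the ratio of strongest to weakest contact needed for a finite threshold is $1+\Theta(N^{-1/2})$. Both results follow from an exact identity, valid on every connected weighted graph, that isolates the benefit left over after local competition among relatives.
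\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Individuals scattered over a habitat have unequal numbers of neighbors. Some fall in crowded patches and others in sparse ones, and nearby individuals share much the same crowding. Lattice models remove this variation. We ask whether removing it changes the direction of selection on cooperation. Under Birth--death updating it can. A large randomly placed population favors sufficiently effective cooperation, whereas a regularly placed one opposes cooperation at every benefit.

In the donation game a cooperator pays $c$ so that its partner receives $b$. Each individual averages its payoff over its contacts. Birth--death updating draws a parent from the entire population, with a bias toward high payoff, and lets its offspring displace a neighbor. A network promotes cooperation if, for large enough $b/c$ and to first order in the bias, one cooperator is more likely to take over defectors than one defector is to take over cooperators. The ratio at which this begins is the threshold. Regular graphs have no finite threshold~\cite{Ohtsuki2006,Taylor2007,Chen2016}. Help goes to relatives, but those relatives also compete with the helper, and the two effects cancel~\cite{Taylor1992,Wilson1992}. Allen, Lippner and Nowak extended the cancellation to isothermal graphs, whose sites all have the same total contact weight, and asked whether any weighted graph promotes~\cite{Allen2019}.

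Chowdhury answered that question with networks in which rarely replaced sites control small domains~\cite{Protected}. He then determined what such networks cost in contrast, the ratio of the largest contact weight to the smallest~\cite{Resource}. With uniformly placed mutants, threshold $1+\epsilon$ on the six-site path needs contrast asymptotic to $656\epsilon^{-2}$. Even a finite threshold needs contrast above $71$ on the five-cycle and above $1406$ on the five-site path, and a promoting six-cycle is exhibited at contrast $51$. These are the closest earlier results. They concern fixed, small populations with chosen weights. They leave open whether promotion remains expensive in a large population, and whether it occurs when nobody chooses the contacts.

Our main result treats the standard model of an unplanned spatial population, the random geometric graph~\cite{Penrose2003}. Poisson points on a torus of dimension $d\ge2$ are joined, with equal weights, whenever they lie within a fixed distance. For mean degree $(\log N)^2\ll k\ll N^{1/2}$, this graph promotes with probability tending to one, and its threshold satisfies
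\begin{equation}
 (b/c)^*\sim k^2/\mathfrak a .
 \label{eq:headline}
\end{equation}
The constant $\mathfrak a>0$ depends only on $d$. Equation~\eqref{eq:headline} is a Birth--death counterpart of the death--Birth rule $b/c>k$~\cite{Ohtsuki2006}. Promotion begins sharply at population size $N\sim k^2/\mathfrak a$. The same calculation covers distance-dependent contacts and weak variations of habitat density. Disorder alone does not produce this onset, since Erd\H{o}s--R\'enyi graphs fail to promote when $N/k^2$ stays bounded.

The second result returns to the cost of contrast. On the periodic nearest-neighbor lattice in $d\ge2$, promotion first becomes possible at contrast $1+\Theta(N^{-1/2})$. The lower bound holds for all weightings. The classical obstruction on large lattices is therefore unstable under arbitrarily small changes of the contacts.

We start from the coalescence formula for weak selection~\cite{Allen2017,McAvoy2021}, in the form used in Refs.~\cite{Protected,Resource}. Including its diagonal turns the ancestral pair system into a Lyapunov matrix equation with one unknown source per site. These sources are analogous to the remeeting times of Refs.~\cite{Allen2017,Allen2019}, and Ref.~\cite{Protected} uses a related matrix equation on paths and cycles. The new step is to separate the antisymmetric part of the solution. That part carries the entire departure from cancellation. On a nearly regular network it reduces to a covariance between reproductive value and its neighborhood average, which spatial proximity makes positive.

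Other ways around the cancellation change the life cycle. They include empty sites~\cite{Alizon2008} and a mixture of Birth--death and death--Birth steps~\cite{Brewster2026}. Variation in patch quality has been studied in island models~\cite{Rodrigues2012}. Here every site is occupied, baseline fecundities are equal, and the network is static and undirected. The thresholds we obtain are large, whereas protected domains can bring them close to one.

Section~\ref{sec:model} defines the experiment, and Sec.~\ref{sec:identity} derives the identity and the covariance rule. Section~\ref{sec:random} treats random placement and Sec.~\ref{sec:lattice} treats lattices. Appendices~\ref{app:spectral}--\ref{app:lattice} complete the proofs in the same order.

\section{The invasion experiment and its response}\label{sec:model}
\subsection{Contacts, payoffs and introduction}
Let $W=(w_{ij})$ be the symmetric nonnegative weight matrix of a connected loopless graph on $N\ge2$ sites. Site $i$ has strength $s_i=\sum_jw_{ij}$. Put
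\begin{equation}
\begin{gathered}
 x_i=1/s_i,\qquad P_{ij}=x_iw_{ij},\qquad \vartheta_i=\sum_jP_{ji},\\
 Z=\sum_ix_i,\qquad \pi_i=x_i/Z,\qquad \gamma_{ij}=x_iw_{ij}x_j .
\end{gathered}
\end{equation}
With $n_i=1$ for a cooperator and $n_i=0$ for a defector, the payoff is $-cn_i+b(Pn)_i$, where $c>0$ and $b\ge0$. Fecundity is one plus $\delta$ times the payoff. A parent $i$ is drawn in proportion to fecundity and replaces $j$ with probability $P_{ij}$. At $\delta=0$, a mutant at $i$ fixes with probability $\pi_i$, its reproductive value.

The mutant's site has distribution $\mu$. Uniform introduction has $\mu_i=1/N$, and birth-associated introduction has $\mu_i=\vartheta_i/N$. Every result below holds for both rules. The fixation probabilities of a single cooperator and a single defector are $\rho_C$ and $\rho_D$.

\subsection{Threshold and first promotion}
We use the following known formula~\cite{Allen2017,McAvoy2021,Protected}, with the normalization of Ref.~\cite[Sec.~II\,C]{Resource}. Let $D$ be the unique solution of $D_{ii}=0$ and
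\begin{multline}
 (\vartheta_i+\vartheta_j)D_{ij}-\sum_l(P_{li}D_{lj}+P_{lj}D_{il})\\
 =N(\mu_i+\mu_j),\qquad i\ne j .
 \label{eq:pair}
\end{multline}
The entry $D_{ij}=D_{ji}\ge0$ is the expected time for which $i$ and $j$ differ during a neutral invasion. Let $L_\gamma$ be the graph Laplacian with conductances $\gamma_{ij}$. Then
\begin{equation}
\begin{gathered}
 \partial_\delta(\rho_C-\rho_D)\big|_{\delta=0}=\frac{2(bJ-cK)}{NZ},\\
 2K=-\tr(L_\gamma D)>0,\qquad 2J=-\tr(P^\T L_\gamma D).
\end{gathered}
\label{eq:response}
\end{equation}
The network promotes exactly when $J>0$, and its threshold is then $R=K/J$. Weak selection always means this derivative at a fixed network. Limits of population size are taken afterward.

On a given graph, let $R_{\min}(H)$ be the infimum of $R$ over promoting weightings of contrast at most $H$. As in Ref.~\cite{Resource}, the first-promotion cap $H_0$ is the infimum of the $H$ for which a promoter exists.

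We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. Vector errors are measured in $\|\cdot\|$. The constant $C$ may change between formulas. It is absolute in Sec.~\ref{sec:identity} and Appendix~\ref{app:spectral}, and elsewhere may depend on the dimension and contact kernel.

\section{The benefit that survives cancellation}\label{sec:identity}
\subsection{Interface flux and an exact identity}
Set $X=\diag x$ and $\Theta=\diag\vartheta$. The symmetrized operator of one ancestral lineage is
\begin{equation}
\begin{gathered}
 S=X^{-1/2}L_\gamma X^{-1/2}=\Theta-A,\\
 A=X^{1/2}WX^{1/2}.
\end{gathered}
\end{equation}
It has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and real orthonormal eigenvectors $u_a$, with $u_0=u=(\sqrt{\pi_i})_i$. Its pseudoinverse is $S^+$. For a vector $f$, let $f_{aa'}=\sum_if_iu_a(i)u_{a'}(i)$ and define the antisymmetric matrix
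\begin{equation}
 \Omega[f]=\sum_{a,a'}\frac{\lambda_a-\lambda_{a'}}{\lambda_a+\lambda_{a'}}\,
 f_{aa'}\,u_au_{a'}^\T .
\end{equation}
Here and below a quotient $0/0$ is zero. Note that $\Omega[\one]=0$.

Two fields on the sites determine the response. The first is $\varphi_i=-\log s_i$, the logarithm of reproductive value up to a constant. The second is the normalized interface flux
\begin{equation}
\begin{gathered}
 \tau_i=\pi_ir_i+\frac1{\bar T}\sum_j\gamma_{ij}D_{ij},\\
 r_i=\frac{\mu_i}{\pi\cdot\mu},\qquad \bar T=NZ\,\pi\cdot\mu .
\end{gathered}
\label{eq:tau}
\end{equation}
Its second term measures the reproductive value exchanged at site $i$ between unlike traits.

\begin{proposition}[Exact response identity]\label{prop:identity}
On every connected loopless graph with symmetric weights, $\pi\cdot\tau=1$, the number $\mathcal N=\sum_i\tau_i-1$ is positive, and
\begin{equation}
 \mathcal N\,\frac JK=-1+\sum_{i,j}A_{ij}\sinh(\varphi_j-\varphi_i)\,\Omega[\tau]_{ji}.
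 \label{eq:identity}
\end{equation}
\end{proposition}
\begin{proof}
Put $\widetilde D=X^{1/2}DX^{1/2}/\bar T$ and $z_i=r_i\sqrt{\pi_i}$. Then
\begin{equation}
 S\widetilde D+\widetilde DS=zu^\T+uz^\T-2\diag\tau .
 \label{eq:lyapunov}
\end{equation}
The off-diagonal entries are Eq.~\eqref{eq:pair}, and the diagonal entries are Eq.~\eqref{eq:tau}. Since $u^\T z=1$, contraction with $u$ on both sides gives $\tau_{00}=\pi\cdot\tau=1$.

In the eigenbasis, the left side of Eq.~\eqref{eq:lyapunov} is $(\lambda_a+\lambda_{a'})\widetilde D_{aa'}$. Multiplying by $-\lambda_a/(\lambda_a+\lambda_{a'})$ gives
\begin{equation}
 -S\widetilde D=\diag\tau+\Omega[\tau]-zu^\T .
 \label{eq:split}
\end{equation}
The $00$ entry also holds, because $\tau_{00}=u^\T z$. Taking the trace gives $2K/\bar T=\mathcal N$.

Similarly, $2J/\bar T=-\tr(BS\widetilde D)$ with $B=X^{-1}AX$. This matrix has zero diagonal, and $\one^\T WX=\one^\T$ implies $u^\T B=u^\T$. Equation~\eqref{eq:split} therefore gives $2J/\bar T=\tr(B\Omega[\tau])-1$. Only the antisymmetric part of $B$ contributes to the trace, and its entries are $A_{ij}\sinh(\varphi_j-\varphi_i)$.
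\end{proof}

Equal strengths make the sum vanish and recover the isothermal value $J/K=-1/(N-1)$~\cite{Allen2019}. In general the adverse term is a single unit at every population size, whereas the correction is a sum over all contacts. A small correction per site can thus decide the sign in a large population.

\subsection{A covariance rule for nearly regular networks}
Replacing $\sinh$ by its argument in Eq.~\eqref{eq:identity} produces the form
\begin{equation}
\begin{gathered}
 \M(f,g)=\sum_{i<j}m_{ij}(f_i-f_j)(g_i-g_j),\\
 m_{ij}=4\int_0^\infty(Se^{-tS})_{ij}^2\,dt\ \ge0,
\end{gathered}
\label{eq:form}
\end{equation}
evaluated at $(\varphi,\tau)$. When lineages have many neighbors and disperse well, $\tau$ is nearly proportional to $Px$. Three parameters control these approximations,
\begin{equation}
\begin{gathered}
 \varepsilon=\max_i|\varphi_i|,\qquad v=\max_i\sum_jA_{ij}^2,\\
 \beta=\max\Bigl\{\frac1{N\lambda_1},\ \max_i(AS^+A)_{ii}\Bigr\}.
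\end{gathered}
\end{equation}
The weights may first be rescaled to make $\varepsilon$ small. On an unweighted $k$-regular graph, $v=1/k$. In general $v\le1$, because $A_{ij}^2=P_{ij}P_{ji}$.

\begin{proposition}[Covariance rule]\label{prop:rule}
Suppose $\varepsilon\le1/10$. Then $\mathcal N=N[1+O(\varepsilon)]-1$, and for every real $t$,
\begin{equation}
 \mathcal N\frac JK=-1+\M(\varphi,\tau)
 +O\bigl(\varepsilon^2v\|\varphi\|\,\|\tau-t\one\|\bigr).
 \label{eq:cov}
\end{equation}
If also $\beta$ is below a sufficiently small absolute constant, then
\begin{multline}
 \mathcal N\frac JK=-1+\M(\varphi,P\varphi)\\
 +O\bigl(\varepsilon v\|\varphi\|^2+\beta v\sqrt N\,\|\varphi\|\bigr).
 \label{eq:rule}
\end{multline}
All implied constants are absolute.
\end{proposition}
\begin{proof}
The estimate of $\mathcal N$ follows from $\tau\ge0$, $\pi\cdot\tau=1$ and $N\pi_i=1+O(\varepsilon)$. Appendix~\ref{app:form} proves Eq.~\eqref{eq:cov}. Appendix~\ref{app:flux} estimates $\tau$ and deduces Eq.~\eqref{eq:rule}.
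\end{proof}

The pair system has disappeared from Eq.~\eqref{eq:rule}. Its main term is positive when sites of low strength tend to have neighbors of low strength, with pairs of sites compared through the weights $m_{ij}$.

\section{Promotion by random placement}\label{sec:random}
\subsection{The spatial population}
Fix $d\ge2$ and a contact kernel $\kappa\ge0$ on $\mathbb R^d$. We assume that it is bounded, compactly supported, radial and nonincreasing, with integral one. On the torus of side $L$ and volume $V=L^d$, place Poisson points $y_1,\dots,y_N$ with intensity $k[1+\varrho(y)]$. The deterministic measurable profile $\varrho$ has mean zero and describes variation in the habitat. Set
\begin{equation}
 w_{ij}=\kappa(y_i-y_j)/k,\qquad i\ne j .
\end{equation}
If $\varrho=0$ and $\kappa$ is the indicator of the ball of unit volume, this is the unweighted random geometric graph of mean degree $k$.

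Let $\ell=\log L$ for $d=2$ and $\ell=1$ for $d\ge3$. We consider sequences with
\begin{equation}
 L\to\infty,\qquad \frac{k}{\log L+\ell^2}\to\infty,\qquad \sup|\varrho|\to0 .
 \label{eq:regime}
\end{equation}
For $d\ge3$, the degree need only exceed the connectivity scale $\log L$ by a diverging factor. The symbols $\oP$ and $\OP$ denote orders in probability. High probability means probability tending to one.

\subsection{The threshold and the critical population size}
Write $\kappa^{*n}$ for convolution powers and $\widehat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$. The continuum analog of $m_{ij}$ is
\begin{equation}
\begin{gathered}
 m(y)=4\int_0^\infty[\partial_tp_t(y)]^2\,dt,\\
 p_t=e^{-t}\sum_{n\ge1}\frac{t^n}{n!}\kappa^{*n}.
\end{gathered}
\label{eq:m}
\end{equation}
It determines the coefficients
\begin{align}
 \mathfrak a&=\int m(y)\,[\kappa^{*3}(0)-\kappa^{*3}(y)]\,dy,\label{eq:a}\\
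 \mathfrak m(\xi)&=\int m(y)\,[1-\cos(\xi\cdot y)]\,dy,\\
 \mathcal E(\varrho)&=\frac1V\sum_{\xi\in(2\pi/L)\mathbb Z^d}
 \widehat\kappa(\xi)^3\,\mathfrak m(\xi)\,|\widehat\varrho(\xi)|^2 .
\end{align}
The three convolutions have separate origins. One converts the point density into $\varphi$, and two convert it into $P\varphi$.

\begin{proposition}[Threshold of a randomly placed population]\label{prop:main}
The constant $\mathfrak a$ is finite and positive, and so is $\mathfrak m(\xi)$ for $\xi\ne0$. Under Eq.~\eqref{eq:regime}, the graph is connected with high probability. For either introduction rule,
\begin{equation}
 N\frac JK=-1+\mathfrak a\frac N{k^2}+\mathcal E(\varrho)+\oP(1+\Lambda),
 \label{eq:main}
\end{equation}
where $\Lambda=V/k+\int\varrho^2$. In particular, the following hold.

(a) Let $\varrho=0$ and $V/k\to\alpha\in[0,\infty]$, so that $N/k^2\to\alpha$ in probability. If $\alpha<1/\mathfrak a$, then with high probability weak selection opposes cooperation at every $b/c$. If $\alpha>1/\mathfrak a$, then with high probability the graph promotes, and
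\begin{equation}
 R=[1+\oP(1)]\,\frac{k^2}{\mathfrak a-1/\alpha}.
\end{equation}

(b) Let $\varrho(y)=\sigma\cos(\xi\cdot y)$, where $\xi\ne0$ is fixed, belongs to $(2\pi/L)\mathbb Z^d$ and has $\widehat\kappa(\xi)>0$. If $\sigma\to0$ and $\sigma^2\min(k,V)\to\infty$, then with high probability the graph promotes, and
\begin{equation}
 R=[1+\oP(1)]\,\frac{2k}{\sigma^2\,\widehat\kappa(\xi)^3\,\mathfrak m(\xi)}.
\end{equation}
\end{proposition}
\begin{proof}
Appendix~\ref{app:positive} proves positivity of the coefficients. Appendix~\ref{app:mixing} proves connectedness and verifies the hypotheses of Proposition~\ref{prop:rule}. Appendix~\ref{app:local} replaces $m_{ij}$ by its continuum analog, and Appendix~\ref{app:moments} evaluates the resulting statistic to obtain Eq.~\eqref{eq:main}. Parts (a) and (b) follow from $N=kV[1+\oP(1)]$. In part (b), $\mathcal E(\varrho)=\sigma^2V\widehat\kappa(\xi)^3\mathfrak m(\xi)/2$ dominates the other terms.
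\end{proof}

The case $\alpha=\infty$ of part (a) is Eq.~\eqref{eq:headline}. In part (b) the amplitude may vanish arbitrarily slowly. Faint patchiness can therefore bring the threshold within an arbitrarily slowly growing factor of $k$.

\subsection{Comparison with disorder without space}
Consider the Erd\H{o}s--R\'enyi graph with edge probability $k/N$, where $k/\log N\to\infty$, and give each edge weight $1/k$. Binomial concentration gives $\varepsilon=\oP(1)$, $v=\OP(1/k)$ and $\|\varphi\|^2=\OP(N/k)$. All eigenvalues of $A$ other than the eigenvalue one are $\OP(k^{-1/2})$~\cite{Hoffman2021}. Since $\|\Theta-I\|=\oP(1)$, it follows that $\lambda_1=1+\oP(1)$ and $\beta=\OP(1/k)$.

The relation $P=X^{1/2}AX^{-1/2}$ now places $P\varphi$ within $\oP(\|\varphi\|)$ of a constant vector. Equation~\eqref{eq:rule} and the bound~\eqref{eq:Mbound} give
\begin{equation}
 NJ/K=-1+\oP(1+N/k^2).
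\end{equation}
When $N/k^2$ tends to a finite limit above $1/\mathfrak a$, the geometric graph thus promotes with high probability and the Erd\H{o}s--R\'enyi graph does not. Their degree fluctuations have the same leading variance. The difference lies in the correlation between neighboring sites.

\section{First promotion on lattices}\label{sec:lattice}
On a lattice the correlated variation can be supplied by the weights. A modulation of relative size $\sigma$ changes both $\varphi$ and $\tau$ at order $\sigma$. It can therefore contribute order $\sigma^2N$ to Eq.~\eqref{eq:cov}, against the adverse unit. The degree is now bounded, so we calculate the change of $\tau$ directly.

\begin{proposition}[Vanishing cost of first promotion]\label{prop:lattice}
Fix $d\ge2$ and consider the nearest-neighbor graph on $(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$ and either introduction rule. There is a constant $C=C(d)$ such that, for all sufficiently large $L$,
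\begin{equation}
 1+\frac1{C\sqrt N}\le H_0\le1+\frac C{\sqrt N}.
\end{equation}
If $C/\sqrt N\le H-1\le1/(C\sqrt\ell)$, then
\begin{equation}
 \frac1{C(H-1)^2}\le R_{\min}(H)\le\frac C{(H-1)^2}.
\end{equation}
\end{proposition}
\begin{proof}
After rescaling, the weightings of contrast at most $H$ are $w_e=(1+\sigma\omega_e)/(2d)$, with $|\omega_e|\le1$ and $\sigma=(H-1)/(H+1)$. Let a prime denote the $\sigma$ derivative at zero, and let $\M_0$ be the unperturbed form. For small $\sigma\sqrt\ell$, Appendices~\ref{app:remainder} and \ref{app:linear} prove, uniformly in $\omega$,
\begin{equation}
\begin{gathered}
 \mathcal N\frac JK=-1+\sigma^2\M_0(\varphi',\tau')+O(\sigma^3N\sqrt\ell),\\
 |\M_0(\varphi',\tau')|\le CN .
\end{gathered}
\label{eq:lattice}
\end{equation}
Appendix~\ref{app:wave} constructs $\omega$ with $\M_0(\varphi',\tau')\ge N/C$. Hence every weighting has $\mathcal NJ/K\le-1+C\sigma^2N$, and one has $\mathcal NJ/K\ge-1+\sigma^2N/C$. Both claims follow because $\mathcal N$ is comparable to $N$.
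\end{proof}

\section{Discussion}
The cancellation of kin benefit by kin competition is exact when all strengths are equal. Equation~\eqref{eq:identity} shows what remains when they differ. Near regularity the remainder is a covariance between reproductive value and interface flux. A sparse patch raises both, because its residents and their neighbors have small strengths. Independent placement creates such patches throughout the habitat. Each site then contributes $\mathfrak a/k^2$ on average, and about $k^2/\mathfrak a$ sites outweigh the adverse finite-population term.

The two costs studied in Ref.~\cite{Resource} therefore call for different mechanisms. Protected domains make the threshold close to one by making a few replacement rates very small. In the populations considered here, all neutral replacement rates are nearly equal. Population size takes the place of contrast in making the threshold finite, although that threshold stays large.

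Several questions lie outside these proofs. The spatial result needs a diverging degree and a periodic habitat. At fixed mean degree one must work on the giant component and control its rare poorly connected regions. A habitat boundary changes strengths by a factor of order one, so its effect depends on the full identity~\eqref{eq:identity}. Dimension one is not covered. Finally, Eq.~\eqref{eq:response} fixes the sign of the advantage for sufficiently small selection on each network, and we have not determined how that range depends on $N$.

\appendix
\section{Spectral estimates and the covariance rule}\label{app:spectral}
This appendix completes Proposition~\ref{prop:rule}. Since $\varepsilon\le1/10$, we have $1/2\le\vartheta_i\le2$, $\|W\|,\|P\|\le2$, $r_i\le C$ and $N\pi_i\le C$. The spectrum of $S$ lies in $[0,4]$.

The spectral measure $\nu_i=\sum_au_a(i)^2\delta_{\lambda_a}$ has mean $\vartheta_i$ and variance $\sum_jA_{ij}^2\le v$. For any function $F$ with values in a Hilbert space,
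\begin{equation}
 \sum_{j\ne i}\|F(S)_{ij}\|^2\le\int\|F(\lambda)-F(\vartheta_i)\|^2\,d\nu_i(\lambda).
 \label{eq:row}
\end{equation}
Indeed, the right side is the squared norm of row $i$ of $F(S)-F(\vartheta_i)I$.

\subsection{The positive form}\label{app:form}
The matrix with entries $A_{ij}(f_j-f_i)$ is $-[S,\diag f]$. Therefore
\begin{multline}
 \sum_{i,j}A_{ij}(f_j-f_i)\,\Omega[g]_{ji}\\
 =\sum_{a,a'}\frac{(\lambda_a-\lambda_{a'})^2}{\lambda_a+\lambda_{a'}}f_{aa'}g_{aa'}.
 \label{eq:spectralform}
\end{multline}
Insert
\[
 \frac{(\lambda-\lambda')^2}{\lambda+\lambda'}
 =\lambda+\lambda'-4\int_0^\infty\lambda\lambda'e^{-t(\lambda+\lambda')}dt .
\]
The right side of Eq.~\eqref{eq:spectralform} becomes $2\sum_i\vartheta_if_ig_i-\sum_{i,j}m_{ij}f_ig_j$. This symmetric form vanishes when $f$ is constant, so it equals $\M(f,g)$.

Let $\Psi(\lambda)\in L^2(0,\infty)$ be the function $t\mapsto2\lambda e^{-t\lambda}$. Then $m_{ij}=\|\Psi(S)_{ij}\|^2$ and
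\begin{equation}
 \|\Psi(\lambda)-\Psi(\lambda')\|^2=\frac{2(\lambda-\lambda')^2}{\lambda+\lambda'} .
 \label{eq:Psi}
\end{equation}
Equation~\eqref{eq:row} gives
\begin{equation}
 \sum_{j\ne i}m_{ij}\le4v,\qquad |\M(f,g)|\le8v\|f\|\,\|g\| .
 \label{eq:Mbound}
\end{equation}

We also have $\|\Omega[f]\|_{\rm HS}^2\le Cv\|f\|^2$. The pairs with $\lambda_a+\lambda_{a'}\ge1/4$ contribute at most $4\M(f,f)$. The others have $\lambda_a<1/4$ and contribute at most $\sum_if_i^2\,\nu_i([0,1/4))$, which Chebyshev's inequality bounds by $16v\|f\|^2$.

The matrix with entries $A_{ij}[\sinh(\varphi_j-\varphi_i)-(\varphi_j-\varphi_i)]$ has Hilbert--Schmidt norm at most $C\varepsilon^2\sqrt v\,\|\varphi\|$. Since $\Omega[\tau]=\Omega[\tau-t\one]$, Cauchy--Schwarz turns Eq.~\eqref{eq:identity} into Eq.~\eqref{eq:cov}.

\subsection{The interface flux}\label{app:flux}
Put $\Pi=I-uu^\T$, $U=\diag u$ and
\begin{equation}
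 G_{ij}=2\int_0^\infty(e^{-tS}\Pi)_{ij}^2\,dt .
\end{equation}
Projecting Eq.~\eqref{eq:lyapunov} gives
\begin{align*}
 \Pi\widetilde D\Pi&=-2\int_0^\infty e^{-tS}\Pi(\diag\tau)\Pi e^{-tS}dt,\\
 \Pi\widetilde Du&=S^+U(r-2\tau).
\end{align*}
The condition $\widetilde D_{ii}=0$ therefore reads
\begin{equation}
 G\tau=(u^\T\widetilde Du)\,\pi+2US^+U(r-2\tau).
 \label{eq:flux}
\end{equation}
This equation is exact on every graph.

Set $\beta_i=(AS^+A)_{ii}$. Column $i$ of $S-\vartheta_iI$ is minus column $i$ of $A$, so
\[
 \beta_i=\int_{\lambda>0}\frac{(\lambda-\vartheta_i)^2}{\lambda}\,d\nu_i .
\]
Expanding the square gives the row sums of $G$,
\[
 \sum_jG_{ij}=S^+_{ii}=\frac{1-2\pi_i}{\vartheta_i}+\frac{\beta_i}{\vartheta_i^2}.
\]
For $\lambda>0$,
\[
 2\int_0^\infty(e^{-t\lambda}-e^{-t\vartheta_i})^2dt
 =\frac{(\lambda-\vartheta_i)^2}{\lambda\vartheta_i(\lambda+\vartheta_i)}.
\]
Apply Eq.~\eqref{eq:row} to the function equal to $e^{-t\lambda}$ for $\lambda>0$ and to zero at $\lambda=0$. Integration in $t$ gives $\sum_{j\ne i}G_{ij}\le\beta_i/\vartheta_i^2+\pi_i/\vartheta_i$. Since $1/N\le4\beta$, the symmetric matrix $G-\Theta^{-1}$ has absolute row sums $O(\beta)$ and hence norm $O(\beta)$.

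Also $\|US^+U\|\le C\beta$ and $\Theta x=Px$. Equation~\eqref{eq:flux} thus gives, for some real $t$,
\[
 \tau=tPx+e,\qquad \|e\|\le C\beta(\sqrt N+\|\tau\|).
\]
The normalization $\pi\cdot\tau=1$ implies $t=1+O(\varepsilon+\|e\|/\sqrt N)$, so $\|\tau\|\le C(\sqrt N+\|e\|)$. For small $\beta$ we conclude that $\|e\|\le C\beta\sqrt N$ and $t=1+O(\varepsilon+\beta)$. Finally, $Px=\one+P\varphi+O(\varepsilon\|\varphi\|)$ gives
\[
 \tau-t\one=P\varphi+O(\varepsilon\|\varphi\|+\beta\sqrt N).
\]
Substitution in Eq.~\eqref{eq:cov}, with Eq.~\eqref{eq:Mbound}, proves Eq.~\eqref{eq:rule}.

\section{The Poisson population}\label{app:poisson}
This appendix proves Proposition~\ref{prop:main}. Functions of fixed compact support are regarded as functions on the torus once $L$ is large.

\subsection{Positivity of the coefficients}\label{app:positive}
Regard $-2\partial_tp_t(y)$ as a function of $y$ with values in $L^2(dt)$. Its squared norm is $m(y)$, and its Fourier transform is $\Psi(1-\widehat\kappa)-\Psi(1)$. Equation~\eqref{eq:Psi} and Plancherel's theorem give $\int m\le2\int\kappa^2$. Thus $\mathfrak a$ and $\mathfrak m$ are finite.

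Integration by parts gives $\int_0^\infty e^{-t}\partial_tp_t\,dt=\chi/2$, where $\chi=\sum_{n\ge1}2^{-n}\kappa^{*n}$ is positive everywhere. Cauchy--Schwarz then gives $m\ge2\chi^2>0$. Hence $\mathfrak m(\xi)>0$ for $\xi\ne0$.

The overlap volume of two balls does not increase with the distance between their centers. Writing radial nonincreasing functions as mixtures of ball indicators shows that their convolution is radial and nonincreasing. The bracket in Eq.~\eqref{eq:a} is therefore nonnegative. It is positive outside a compact set, so $\mathfrak a>0$.

\subsection{Uniform density and ancestral dispersal}\label{app:mixing}
For fixed $h>0$, tile the torus by cubes of side $L/\lceil L/h\rceil$. Since $k/\log L\to\infty$ and $\sup|\varrho|\to0$, Chernoff's bound and a union bound show that every cube contains $[1+\oP(1)]k$ points per unit volume, uniformly over the cubes. Upper and lower Riemann sums, followed by $h\to0$, give
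\begin{equation}
 \frac1k\sum_jF_1(y-y_j)F_2(y_j-y')=(F_1*F_2)(y-y')+\oP(1),
 \label{eq:riemann}
\end{equation}
uniformly in $y,y'$. Here $F_1,F_2$ are fixed, bounded, compactly supported and Riemann integrable; $F_2=1$ is also allowed. The kernel $\kappa$ has these properties. It follows that $\varepsilon=\oP(1)$, $\|\Theta-I\|=\oP(1)$ and $N=kV[1+\oP(1)]$. With high probability, $v\le C/k$ and each ball of fixed radius contains $O(k)$ points.

Now fix $h$ so small that $\kappa\ge1/C$ between points in equal or face-adjacent cubes. We work on the event that all cubes contain between $k/C$ and $Ck$ points. The graph is then connected. For a vector $F$ on the sites, put $\mathcal D=F^\T L_\gamma F$. Let $F_B$ be its mean in cube $B$, let $B(i)$ contain $y_i$, and let $\bar F$ be the mean of the $F_B$. Conductances within and between adjacent cubes are at least $1/(Ck)$, so
\begin{equation}
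 \sum_i(F_i-F_{B(i)})^2+k\sum_{B\sim B'}(F_B-F_{B'})^2\le C\mathcal D .
 \label{eq:coarse}
\end{equation}
This is a standard comparison with a grid; see Ref.~\cite{Avin2007} for related estimates on geometric graphs.

The cubes form a discrete torus of side comparable to $L$. Its Laplacian eigenvalues are comparable to $|\xi|^2$, and the average of $|\xi|^{-2}$ over its nonzero frequencies is $O(\ell)$. Fourier expansion and Cauchy--Schwarz give
\begin{equation}
\begin{gathered}
 \sum_B(F_B-\bar F)^2\le CL^2\mathcal D/k,\\
 \max_B(F_B-\bar F)^2\le C\ell\,\mathcal D/k .
\end{gathered}
\label{eq:grid}
\end{equation}

Take $f=X^{1/2}F$ orthogonal to $u$, so that $\pi\cdot F=0$ and $f^\T Sf=\mathcal D$. Then
\[
 \|f\|^2\le\sum_ix_i(F_i-\bar F)^2\le CL^2\mathcal D .
\]
Thus $1/(N\lambda_1)\le C/k$, because $d\ge2$.

If $q$ is a probability vector with entries at most $C/k$, Eqs.~\eqref{eq:coarse} and \eqref{eq:grid} give $(q\cdot F-\bar F)^2\le C\ell\mathcal D/k$. Apply this to $q=\pi$ and to $q_j=w_{ij}x_j/\vartheta_i$. For the latter choice $(Af)_i=\sqrt{x_i}\,\vartheta_i\,q\cdot F$, so
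\[
 (Af)_i^2\le C(\ell/k)\,f^\T Sf .
\]
Choosing $f$ to be column $i$ of $S^+A$ gives $\beta_i\le C\ell/k$. With high probability, therefore,
\begin{equation}
 \beta\le C\ell/k .
 \label{eq:beta}
\end{equation}

\subsection{The local limit of the form}\label{app:local}
Fix $0<\eta<1$. We construct a bounded, even, compactly supported and Riemann integrable function $m_\eta$ such that
\begin{equation}
\begin{gathered}
 \int|m-m_\eta|\le C\eta,\\
 \max_i\sum_{j\ne i}\Bigl|m_{ij}-\frac{m_\eta(y_i-y_j)}{k^2}\Bigr|
 \le\frac{C\eta+\oP(1)}k ,
\end{gathered}
\label{eq:local}
\end{equation}
with $C$ independent of $\eta$.

The function $\Psi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Approximating a small translate of it in $C^1[0,4]$ gives an $L^2$-valued polynomial $Q$ with the following bounds. The difference $E=\Psi-Q$ has norm at most $\eta/8$ on $[0,4]$, and its derivative has norm at most $\eta$ on $[1/4,4]$. Consequently
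\begin{equation}
 \|E(\lambda)-E(\vartheta)\|\le\eta|\lambda-\vartheta|
 \label{eq:lipschitz}
\end{equation}
for $0\le\lambda\le4$ and $1/2\le\vartheta\le2$. Write $Q(\lambda)=\sum_nq_n(1-\lambda)^n$, and put
\[
 Q^\circ=\sum_{n\ge1}q_n\kappa^{*n},\qquad m_\eta(y)=\|Q^\circ(y)\|^2 .
\]
The Fourier transform of $-2\partial_tp_t-Q^\circ$ is $E(1-\widehat\kappa)-E(1)$, whose norm is at most $\eta|\widehat\kappa|$. Plancherel's theorem and Cauchy--Schwarz prove the first line of Eq.~\eqref{eq:local}.

Equations~\eqref{eq:row} and \eqref{eq:lipschitz} give $\sum_{j\ne i}\|E(S)_{ij}\|^2\le\eta^2v$. Together with Eq.~\eqref{eq:Mbound}, this implies
\[
 \sum_{j\ne i}\bigl|m_{ij}-\|Q(S)_{ij}\|^2\bigr|\le C\eta v .
\]
Expand $(I-S)^n=[A+(I-\Theta)]^n$. The term with no factor $A$ is diagonal. Terms with both kinds of factor have entries $\oP(1/k)$. Induction using Eq.~\eqref{eq:riemann} gives $k(A^n)_{ij}=\kappa^{*n}(y_i-y_j)+\oP(1)$, uniformly for $i\ne j$. Hence
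\[
 kQ(S)_{ij}=Q^\circ(y_i-y_j)+\oP(1).
\]
Both $Q(S)_{ij}$ and $Q^\circ(y_i-y_j)$ vanish beyond a fixed distance. Each row thus has $O(k)$ relevant entries, and the second line of Eq.~\eqref{eq:local} follows.

\subsection{Mean and concentration}\label{app:moments}
Put $\zeta_i=s_i-1$. Then $\varphi=-\zeta+O(\varepsilon\|\zeta\|)$ and $P\varphi=-W\zeta+O(\varepsilon\|\zeta\|)$. Write $\M(f,g)=\sum_{i\ne j}m_{ij}f_i(g_i-g_j)$ and insert Eq.~\eqref{eq:local}. Evaluating the sum over $j$ by Eq.~\eqref{eq:riemann} gives
\begin{equation}
 |\M(\varphi,P\varphi)-\mathcal U|\le[C\eta+\oP(1)]\,\|\zeta\|^2/k,
 \label{eq:reduce}
\end{equation}
where
\begin{gather*}
 \mathcal U=\frac1{k^2}\sum_{i\ne l}F_\eta(y_i-y_l)\,\zeta_i\zeta_l,\\
 F_\eta=\Bigl(\int m_\eta\Bigr)\kappa-m_\eta*\kappa .
\end{gather*}
Each error matrix has been bounded by its absolute row and column sums. The omitted terms $i=l$ total $\OP(\|\zeta\|^2/k^2)$.

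The Mecke formula~\cite[Chap.~4]{Last2017} expresses the mean of a sum over distinct Poisson points as an integral against the intensity, with the integration points added to the process. The field
\[
 \zeta(y)=k^{-1}\sum_j\kappa(y-y_j)-1
\]
has mean $(\kappa*\varrho)(y)$ and covariance $[\kappa^{*2}(y-y')+o(1)]/k$. If points are added at $y$ and $y'$, their values of $\zeta_i$ are $\zeta(y)$ and $\zeta(y')$, each increased by $\kappa(y-y')/k$. The formula therefore gives $\E\|\zeta\|^2\le Ck\Lambda$ and
\[
 \E\,\mathcal U=\frac Vk\int F_\eta\kappa^{*2}
 +\int(\kappa*\varrho)(F_\eta*\kappa*\varrho)+o(\Lambda).
\]
Here
\begin{gather*}
 \int F_\eta\kappa^{*2}=\int m_\eta(y)[\kappa^{*3}(0)-\kappa^{*3}(y)]\,dy,\\
 \widehat F_\eta(\xi)=\widehat\kappa(\xi)\int m_\eta(y)[1-\cos(\xi\cdot y)]\,dy .
\end{gather*}
By Eq.~\eqref{eq:local} and Parseval's identity,
\begin{equation}
 \E\,\mathcal U=\mathfrak aV/k+\mathcal E(\varrho)+O(\eta\Lambda)+o(\Lambda).
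 \label{eq:mean}
\end{equation}

For the variance, allow constants to depend on the fixed $\eta$. Split $\mathcal U=\sum_B\mathcal U_B$ according to the cube containing $y_i$. The points $y_i,y_l$ in $\mathcal U_B$ lie in a bounded neighborhood $B'$ of $B$. The variable $\mathcal U_B$ depends only on the process in a larger bounded neighborhood $B''$. If $B'$ contains $n$ points, then
\[
 \mathcal U_B^2\le Ck^{-4}n^3\sum_{y_i\in B'}\zeta_i^4 .
\]
Put $\Lambda_B=1/k+\int_{B''}\varrho^2$. The $j$th cumulant of $\zeta(y)$ is $O(k^{1-j})$ for $j\ge2$, so $\E\zeta(y)^8\le C\Lambda_B^4$ on $B'$. Also $\E(n+1)^6\le Ck^6$. The Mecke formula and Cauchy--Schwarz give $\E\,\mathcal U_B^2\le C\Lambda_B^2$. Each $\mathcal U_B$ is independent of all but boundedly many others. Since $\max_B\Lambda_B\to0$,
\begin{equation}
 \operatorname{Var}\mathcal U\le C\sum_B\Lambda_B^2=o(\Lambda).
 \label{eq:variance}
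\end{equation}

Combine Eqs.~\eqref{eq:reduce}--\eqref{eq:variance} with $\|\zeta\|^2=\OP(k\Lambda)$, and then let $\eta\to0$. The result is
\[
 \M(\varphi,P\varphi)=\mathfrak aV/k+\mathcal E(\varrho)+\oP(1+\Lambda).
\]
The first error in Eq.~\eqref{eq:rule} is $\oP(\Lambda)$. By Eq.~\eqref{eq:beta}, the second is
\[
 \OP\Bigl(\frac\ell{k^2}\sqrt{kV}\sqrt{k\Lambda}\Bigr)
 =\OP\Bigl(\frac{\ell}{\sqrt k}\,\Lambda\Bigr)=\oP(\Lambda).
\]
Since $\mathcal N/N$ and $N/(kV)$ tend to one in probability, Eq.~\eqref{eq:main} follows.

\section{Perturbation of the lattice}\label{app:lattice}
This appendix completes Proposition~\ref{prop:lattice}. A subscript zero marks the unperturbed lattice, where $x=r=\tau=\one$ by symmetry. Frequencies lie in $(2\pi/L)\mathbb Z^d$ modulo $2\pi\mathbb Z^d$, and $|\xi|$ is the distance to zero on that torus. The operator $S_0$ has eigenvalues
\[
 \lambda(\xi)=1-\frac1d\sum_{j=1}^d\cos\xi_j,
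\]
comparable to $|\xi|^2$. Its Green function $\mathfrak g(i-j)=(S_0^+)_{ij}$ has $\mathfrak g(0)\le C\ell$.

\subsection{Remainders uniform in the weighting}\label{app:remainder}
Let $\sigma$ range over a small complex disk whose radius depends only on $d$. Multiplying Eq.~\eqref{eq:pair} by $x_ix_j$ gives its weak form. For every matrix $F$ with zero diagonal,
\begin{align*}
 \mathcal B_\sigma(D,F)&:=\tr\bigl[F^\T(L_\gamma DX+XDL_\gamma)\bigr]\\
 &=\sum_{i\ne j}x_ix_jN(\mu_i+\mu_j)F_{ij}.
\end{align*}
The form $\mathcal B_\sigma$ sums products of differences over the edges of the product lattice, with coefficients $[1+O(\sigma)]/(2d)$. Put $\|F\|_*^2=\mathcal B_0(F,\overline F)$, which defines a norm on matrices with zero diagonal. On the disk,
\[
 \operatorname{Re}\mathcal B_\sigma(F,\overline F)\ge\tfrac12\|F\|_*^2 .
\]
The pair system is therefore invertible, and $D$ is analytic.

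Test the weak form with $\overline D$, and test the unperturbed form with the entrywise modulus $|D|$. This gives
\[
 \|D\|_*^2\le C\sum_{i\ne j}|D_{ij}|=\frac C2\mathcal B_0(D_0,|D|)\le C\|D_0\|_*\|D\|_* .
\]
Direct substitution shows that $(D_0)_{ij}=N[\mathfrak g(0)-\mathfrak g(i-j)]$. Hence $\|D_0\|_*^2=2\sum_{i,j}(D_0)_{ij}=2N^3\mathfrak g(0)$. Because $D_{ii}=0$, we also have $\sum_{i\sim j}|D_{ij}|^2\le C\|D\|_*^2$. With $|\bar T|\ge N/2$, Eq.~\eqref{eq:tau} gives $\|\tau\|\le C\sqrt{N\ell}$ throughout the disk. Cauchy's estimate yields, on a smaller disk,
\begin{equation}
 \|\tau-\one-\sigma\tau'\|\le C|\sigma|^2\sqrt{N\ell}.
 \label{eq:taurem}
\end{equation}

For real $\sigma$, the form $\M$ is also stable. Equation~\eqref{eq:spectralform} gives
\begin{multline*}
 \M(f,f)=2\sum_i\vartheta_if_i^2\\
 -4\min_{Y_1+Y_2=\diag f}\tr\bigl(Y_1^\T SY_1+Y_2SY_2^\T\bigr).
\end{multline*}
This is the variational formula for a parallel sum~\cite{Anderson1969}, and it can be checked entry by entry in the eigenbasis. There is a minimizer with $\|Y_1\|_{\rm HS}^2+\|Y_2\|_{\rm HS}^2\le\|f\|^2$. Use the minimizer for $S$ as a trial for $S_0$, and conversely. Since $\|S-S_0\|+\|\Theta-I\|\le C\sigma$, polarization gives
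\begin{equation}
 |\M(f,g)-\M_0(f,g)|\le C\sigma\|f\|\,\|g\| .
 \label{eq:Mstable}
\end{equation}

\subsection{Linear response of the flux}\label{app:linear}
Put $h_i=S^+_{ii}/x_i$. If $e_i$ is the $i$th coordinate vector, then
\[
 h_i=(e_i-\pi)^\T L_\gamma^+(e_i-\pi).
\]
Both sides equal the maximum of $2(F_i-\pi\cdot F)-F^\T L_\gamma F$ over $F$. Differentiation gives $h'=-\mathcal J-(2/N)S_0^+\varphi'$, where
\[
 \mathcal J_i=\sum_{\{j,l\}}\gamma'_{jl}\,[\mathfrak g(j-i)-\mathfrak g(l-i)]^2
\]
is a sum over lattice edges.

Multiply Eq.~\eqref{eq:flux} by $X^{-1}$ and use $X^{-1}G\one=h$ and $S^+U\one=0$. Its derivative at zero is, up to a constant vector,
\begin{equation}
 \Bigl(G_0+\frac4NS_0^+\Bigr)\tau'=\mathcal J+\frac2NS_0^+(r'+\varphi').
 \label{eq:linear}
\end{equation}
Here $r'=0$ for uniform introduction and $r'=-S_0\varphi'$ for birth-associated introduction. The normalization $\pi\cdot\tau=1$ gives $\sum_i\tau'_i=0$.

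The Fourier multiplier of $G_0$ is
\[
 \widehat G(\xi)=\frac1N\sum_{\eta\ne0,\xi}\frac2{\lambda(\eta)+\lambda(\xi-\eta)}\ge\frac1C .
\]
A nearest-neighbor difference of $\mathfrak g$ has Fourier transform $O(1/|\eta|)$, vanishing at $\eta=0$. The transform of its square is thus at most $C\mathcal I(\xi)$ in modulus, where
\[
 \mathcal I(\xi)=\frac1N\sum_{\eta\ne0,\xi}\frac1{|\eta|\,|\xi-\eta|}.
\]
For $d\ge2$, any center $\eta_0$ and any $\theta\ge1/L$, summation over shells gives
\begin{equation}
 \frac1N\sum_{\eta\ne0,\ |\eta-\eta_0|\le\theta}\frac1{|\eta|}\le C\theta .
 \label{eq:shell}
\end{equation}

Let $\xi\ne0$. The terms of $\mathcal I(\xi)$ with $|\eta|\ge2|\xi|$ are comparable to the corresponding terms of $\widehat G(\xi)$. In the other terms, $|\eta|$ and $|\xi-\eta|$ are both below $3|\xi|$, and one is at least $|\xi|/2$. Equation~\eqref{eq:shell} bounds their total by $C$. Hence $\mathcal I(\xi)\le C\widehat G(\xi)$.

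For each of the $d$ edge directions, $\mathcal J$ convolves $\gamma'$ with a squared difference of $\mathfrak g$. Solving Eq.~\eqref{eq:linear} frequency by frequency therefore gives
\begin{equation}
 \|\tau'\|\le C(\|\gamma'\|+\|\varphi'\|)\le C\sqrt N .
 \label{eq:tauprime}
\end{equation}
Also $\varphi=\sigma\varphi'+O(\sigma^2\sqrt N)$. Insert this expansion and Eqs.~\eqref{eq:taurem}, \eqref{eq:Mstable} and \eqref{eq:tauprime} into Eq.~\eqref{eq:cov} with $t=1$. Together with Eq.~\eqref{eq:Mbound}, this proves Eq.~\eqref{eq:lattice}.

\subsection{A promoting modulation}\label{app:wave}
Define the even nonnegative function
\[
 \Gamma(j)=\frac1{2d}\sum_{l\sim j}[\mathfrak g(l)-\mathfrak g(j)]^2 .
\]
Its Fourier transform is real and satisfies $|\widehat\Gamma|\le C\mathcal I$. Lattice symmetry and $(S_0\mathfrak g)(0)=1-1/N$ give $\Gamma(0)=(1-1/N)^2$.

We first find a frequency, bounded away from zero, at which $\widehat\Gamma$ is positive. Let $\xi$ be the difference of two independent uniform frequencies in $[0,1]^d$. Its characteristic function is nonnegative, so $\E\widehat\Gamma(\xi)\ge\Gamma(0)$. Each value of $\xi$ has probability at most $C/N$. Two applications of Eq.~\eqref{eq:shell} show that the values with $|\xi|<\theta$ contribute at most $C\theta$ to the expectation. Fix $\theta>0$ small, depending only on $d$. For all large $L$ there is then a frequency with
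\[
 |\xi|\ge\theta,\qquad \max_j|\xi_j|\le1,\qquad \widehat\Gamma(\xi)\ge\tfrac12 .
\]
It has $p:=1-\lambda(\xi)\ge\cos1>1/2$ and $\widehat G(\xi)\le C/\theta^2$.

Put $F_i=\cos(\xi\cdot i)$ and choose $\omega_{ij}=-(F_i+F_j)/2$. Then
\begin{gather*}
 \varphi'=\frac{1+p}2F,\qquad \gamma'_{ij}=\frac{p(F_i+F_j)}{4d},\\
 \mathcal J=\frac p2\widehat\Gamma(\xi)F .
\end{gather*}
Equation~\eqref{eq:linear} gives
\[
 \tau'=\frac{p\widehat\Gamma(\xi)/2+O(1/N)}{\widehat G(\xi)+O(1/N)}\,F,
\]
and this coefficient is at least $1/C$ for large $L$. The spectrum of $S_0$ lies in $[0,2]$ and $\|F\|^2=N/2$, so Eq.~\eqref{eq:spectralform} gives
\[
 \M_0(F,F)\ge\tfrac14\bigl\|[S_0,\diag F]\bigr\|_{\rm HS}^2=\frac{\lambda(\xi)N}{8d}.
\]
Therefore $\M_0(\varphi',\tau')\ge N/C$, as required.

\end{document}
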